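# Subspace-Uniform Stability of Projected Two-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear two-time-scale systems remain stable when the fast and slow variables are projected onto arbitrary subspaces. The worst decay rate over all pairs of subspaces equals the best rate certified by a one-parameter family of Lyapunov functions. Hence a system that tolerates every projection does so at every step-size ratio. For such systems we give a finite-time bound whose approximation and statistical constants are the smallest ones valid for all subspaces. We then apply the criterion to on-policy temporal-difference learning with gradient correction (TDC) with separate auxiliary features. It is stable for all chains and features exactly when the discount factor satisfies $\gamma<\sqrt3/2$. Above this value we find the exact feature mismatch that it tolerates, an angle of order $(1-\gamma)^{3/2}$.

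## I. Introduction

Two-time-scale stochastic approximation (TTSA) solves a pair of coupled equations from noisy samples, using a large step size for one variable and a small one for the other [2], [3]. Separating the step sizes reduces stability to two conditions, one on the fast block and one on its Schur complement. This is how gradient temporal-difference methods are shown to converge [4].

In large problems each variable is confined to a subspace. Bai, Doan and Romberg [1] analyze the resulting projected TTSA under the assumption that the two conditions still hold after projection. This assumption must be checked again whenever the features change. We ask: *for which systems does it hold for every choice of the two subspaces?* One might expect time-scale separation to enlarge this class of systems, since the step-size ratio can be tuned to each pair of subspaces. It does not.

**Main Contributions.** We prove a min–max formula for the worst decay rate over subspaces of any prescribed proper dimensions. It answers the question by a linear matrix inequality in one scalar (Theorem 1). When this inequality holds, we identify the exact worst-case **approximation** and **statistical** constants of the Polyak–Ruppert (PR) averages (Theorem 2).

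For on-policy TDC, we show that every chain has a critical discount factor, above which one value feature and one auxiliary feature can cause divergence for all step sizes (Theorem 3). It lies in $[\sqrt3/2,\,8/9]$ whenever some state has no self-loop. Theorem 4 gives the critical angle between the two feature spaces, which is about $0.13^\circ$ at $\gamma=0.99$.

### A. Related Work

**Projected SA.** The closest work is [1], from which we take the model and the decomposition of the error. Projected TTSA with Markov noise is studied in [5]. Both treat a given projection. With one time scale, dissipativity makes every projection stable, and approximation factors are given in [6], [7].

**Block stability.** Our criterion is known in matrix theory as Lyapunov scalar stability [8]. Its sufficiency for stability at all step-size ratios is classical [9]. Compressions to a pair of lines define the quadratic numerical range [10], which Chasnov et al. [11] use to obtain sufficient stability conditions for two-player games. Our contribution is the converse for projections, together with the exact rates and constants. The argument belongs to the tradition of lossless multipliers in robust control [12], [13], and its one external tool is a theorem of Finsler and Calabi [14], [15].

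**TDC with separate approximators.** The convergence proof in [4] uses the same features for both variables. Later versions allow a separate auxiliary function class, regularization and $\lambda$-returns [16]–[18]. Elelimy et al. [18] note that their nonlinear TDC has no convergence proof. Theorem 3 shows that unrelated approximators can cause divergence even when both are linear and the data are on-policy. To our knowledge, the thresholds below are new.

## II. Projected TTSA over Arbitrary Subspaces

Let $n,m\ge2$. Write $z=(z_f,z_s)=(x,y)\in\mathbb R^n\times\mathbb R^m$ and
$$A=\begin{pmatrix}A_{ff}&A_{fs}\\A_{sf}&A_{ss}\end{pmatrix},\qquad M=-A,\qquad \Gamma=\mathrm{diag}(\alpha I,\beta I),$$
where $\alpha,\beta>0$. The target $z^*$ solves $Az^*=b$.

A *$(d,r)$-pair* consists of subspaces $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ of dimensions $d$ and $r$. Let $\Pi=\mathrm{diag}(\Pi_{\mathcal X},\Pi_{\mathcal Y})$ be the orthogonal projection onto $\mathcal Z=\mathcal X\times\mathcal Y$. Projected TTSA and its PR average are
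$$z_{t+1}=\Pi\big[z_t+\Gamma(Az_t-b+\xi_t)\big],\qquad \bar z_T=\frac1T\sum_{t=0}^{T-1}z_t, \tag{1}$$
with $z_0\in\mathcal Z$ and zero-mean noise $\xi_t$.

Let $M_{\mathcal Z}$ be the restriction of $\Pi M$ to $\mathcal Z$, and define the decay rate
$$\rho(\mathcal X,\mathcal Y;\alpha,\beta)=\min\{\operatorname{Re}\zeta:\ \zeta\text{ is an eigenvalue of }\Gamma M_{\mathcal Z}\}.$$
The pair is *stable at* $(\alpha,\beta)$ if $\rho>0$. The noise-free recursion then converges once both step sizes are multiplied by a small common factor. The pair *diverges* if $\Gamma M_{\mathcal Z}$ has a negative eigenvalue. Then $\|\mathbb Ez_t\|$ grows geometrically for every $z_0$ outside an affine hyperplane.

**Main focus.** We keep $A$ fixed and study the worst behavior of (1) as $\mathcal X$ and $\mathcal Y$ vary independently.

### A. Technical Assumptions

Our conditions use the two quadratic forms
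$$q_j(z)=\langle z_j,(Mz)_j\rangle,\qquad j\in\{f,s\}.$$
Suppose that $\Pi_{\mathcal X}M_{ff}$ is invertible on $\mathcal X$. For $y\in\mathcal Y$, let $x(y)\in\mathcal X$ solve $\Pi_{\mathcal X}(M_{ff}x+M_{fs}y)=0$. The projected Schur complement is $\Sigma y=\Pi_{\mathcal Y}(M_{sf}x(y)+M_{ss}y)$, and
$$q_f(x(y),y)=0,\qquad q_s(x(y),y)=\langle y,\Sigma y\rangle. \tag{2}$$

**Assumption H** (on a pair). The maps $-\Pi_{\mathcal X}M_{ff}$ on $\mathcal X$ and $-\Sigma$ on $\mathcal Y$ are Hurwitz.

This is Assumption 2 of [1], with the sign of the coupling term corrected to the one obtained by eliminating $x$.

**Assumption D** (on the system). For some $\omega>0$, the form $Q_\omega=\omega q_f+q_s$ is positive definite.

**Assumption N.** The noise is a martingale difference sequence with $\mathbb E\|\xi_{t,j}\|^2\le\sigma_j^2$ for $j\in\{f,s\}$.

## III. Main Results

Define
$$V_\omega(z)=\frac{\omega\|x\|^2}{\alpha}+\frac{\|y\|^2}{\beta},\qquad \rho_*(\alpha,\beta)=\sup_{\omega>0}\ \min_{z\ne0}\frac{Q_\omega(z)}{V_\omega(z)}.$$
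Changing the step sizes changes $V_\omega$ by factors bounded above and below uniformly in $\omega$. Hence the sign of $\rho_*$ depends only on $A$. It is positive exactly when Assumption D holds.

**Theorem 1.** *Fix $1\le d<n$ and $1\le r<m$. For all $\alpha,\beta>0$,*
$$\min_{(d,r)\text{-pairs}}\rho(\mathcal X,\mathcal Y;\alpha,\beta)=\rho_*(\alpha,\beta), \tag{3}$$
*and $\rho_*$ is itself an eigenvalue of $\Gamma M_{\mathcal Z}$ for some $(d,r)$-pair. The following are equivalent.*

1. *Every $(d,r)$-pair satisfies Assumption H.*
2. *Every $(d,r)$-pair is stable at some step sizes, which may depend on the pair.*
3. *Assumption D holds.*
4. *Every pair of any dimensions satisfies Assumption H and is stable at every $(\alpha,\beta)$.*

*If $\rho_*<0$, $d\le\max\{1,n-2\}$ and $r\le\max\{1,m-2\}$, then a single $(d,r)$-pair diverges for all $\alpha,\beta>0$.*

Now suppose that Assumption D holds with weight $\omega$. Put $\|z\|_\omega^2=\omega\|x\|^2+\|y\|^2$ and
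$$\mu=\min_{z\neq0}\frac{Q_\omega(z)}{\|z\|_\omega^2},\qquad \eta=\min_{z\ne0}\frac{Q_\omega(z)}{\|Mz\|_\omega^2},\qquad \nu=\min\{\alpha,\beta\}.$$
Let $\epsilon_f=\mathrm{dist}(x^*,\mathcal X)$ and $\epsilon_s=\mathrm{dist}(y^*,\mathcal Y)$. Writing $j'$ for the block other than $j$, define
$$B_{ij}=\max_{z\ne0,\ q_{j'}(z)=0}\frac{\|z_i\|\,\|(Mz)_j\|}{q_j(z)},\qquad L_{ij}=\max_{z\ne0,\ q_{j'}(z)=0}\frac{\|z_i\|\,\|z_j\|}{q_j(z)}.$$
The denominators are positive by Assumption D, so the maxima exist by homogeneity and compactness.

**Theorem 2.** *Suppose that Assumptions D and N hold, $\alpha,\beta\le\eta$ and $z_0=0$. For every pair of subspaces, every $T\ge1$ and $i\in\{f,s\}$,*
$$\big(\mathbb E\|\bar z_{T,i}-z_i^*\|^2\big)^{1/2}\le\sum_{j\in\{f,s\}}\Big(B_{ij}\epsilon_j+\frac{L_{ij}\sigma_j}{\sqrt T}\Big)+\frac CT, \tag{4}$$
*where*
$$C=\frac{2\big(\|b\|_\omega^2+\mu(\omega\alpha\sigma_f^2+\beta\sigma_s^2)\big)^{1/2}}{\mu^2\nu\sqrt{\min\{1,\omega\}}}.$$
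*For every such $A$ and all $1\le d<n$, $1\le r<m$, none of the eight constants $B_{ij},L_{ij}$ can be lowered if (4) is to hold for all $(d,r)$-pairs, all $b$ and all admissible noise.*

**Remark 1.** Stability for all pairs of lines already implies stability in all dimensions, including the unprojected system. It also implies stability when the subspaces change at every iteration, because (8) below gives a common Lyapunov function. Under Assumption D, $\rho_*$ is nondecreasing in $\beta$, so slowing down $y$ never improves the worst-case rate.

**Remark 2.** We do not use the approximation constants printed in [1], which are built from $I-A_{ff}$ and $I-A_{ss}$. Replacing $(A,b)$ by $(cA,cb)$ and letting $c\to0$ sends the cross constants there to zero. It changes neither the true nor the constrained solution, so those constants cannot hold in general. The $B_{ij}$ are invariant under this scaling.

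## IV. Examples

All numbers in this section are evaluations of closed formulas.

### A. Small Coupled Systems

Take $M_{ff}=M_{ss}=I_2$, $M_{fs}=cI_2$ and $M_{sf}=cJ$, where $c>0$ and $J$ is a rotation by $90^\circ$. The unprojected system satisfies Assumption H for every $c$, since $\Sigma=I-c^2J$. However,
$$\rho_*(1,1)=\sup_{\omega>0}\Big(1-\frac{c\sqrt{1+\omega^2}}{2\sqrt\omega}\Big)=1-\frac c{\sqrt2}.$$
Projection can therefore cause divergence exactly when $c>\sqrt2$. Two lines at $45^\circ$ attain (3).

Theorem 1 is special to two time scales. Take three blocks $z_i=(u_i,v_i)\in\mathbb R^2$ with $(Mz)_i=(u_i+3u_{i+1},v_i)$, indices modulo 3. If all $q_i(z)\le0$, a nonzero $u_i$ forces signs to alternate around an odd cycle, which is impossible. Hence $\max_iq_i(z)>0$ for $z\ne0$. As in (2), each successive Schur complement then has a positive definite symmetric part, for every triple of subspaces. Yet $M$ has the eigenvalue $1+3e^{2\pi\mathrm i/3}$, whose real part is negative, so equal step sizes are unstable.

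### B. TDC with Separate Auxiliary Features

Let $P$ be an irreducible finite Markov chain with at least two states and stationary law $\pi$. We work in $L^2(\pi)$, where $\|P\|=1$. Let the feature vectors $\phi$ and $\chi$ be orthonormal bases of $\mathcal Y$ and $\mathcal X$. Given independent stationary transitions $(S_t,R_t,S_t')$ and $\gamma\in(0,1)$, TDC performs
$$\begin{aligned}\delta_t&=R_t+\gamma\phi(S_t')^\top v_t-\phi(S_t)^\top v_t,\\ w_{t+1}&=w_t+\alpha\big(\delta_t-\chi(S_t)^\top w_t\big)\chi(S_t),\\ v_{t+1}&=v_t+\beta\big(\delta_t\phi(S_t)-\gamma\phi(S_t')\chi(S_t)^\top w_t\big).\end{aligned}$$
The means of $x_t=\chi^\top w_t$ and $y_t=\phi^\top v_t$ follow the noise-free recursion (1) with
$$M=\begin{pmatrix}I&I-K\\K^*&I-K\end{pmatrix},\qquad K=\gamma P. \tag{5}$$
The results below concern this mean recursion. Its divergence implies mean-square divergence of TDC.

Let $p=\min_{\|y\|=1}\langle y,Py\rangle$. Testing indicator functions shows that $-1\le p\le\min_iP(i,i)<1$. Let $\bar\gamma(p)$ be the unique root in $(0,1)$ of
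$$\frac1{\sqrt{1-\gamma}}-\frac1{\sqrt{1-\gamma p}}=2.$$
It increases with $p$, and $\bar\gamma(-1)=\sqrt3/2$, $\bar\gamma(0)=8/9$.

**Theorem 3.** *There is a number $\gamma_c(P)\in[\sqrt3/2,\ \bar\gamma(p)]$ with the following properties. For $\gamma<\gamma_c$, Assumption D holds. For $\gamma>\gamma_c$, some $(1,1)$-pair diverges for all step sizes. If $P$ is reversible, then $\gamma_c=\bar\gamma(p)$.*

In particular, $0.866<\gamma_c<0.889$ for every chain that has a state without a self-loop.

For a concrete case, take the *flip chain*, which alternates between two states. Let $\gamma=0.9$ and use the unnormalized features $\phi=(4,3)$ and $\chi=(1,0)$. The mean of $(w_t,v_t)$ has iteration matrix
$$I-\frac12\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}\begin{pmatrix}1&1.3\\2.7&3.4\end{pmatrix}.$$
The last factor has determinant $-0.11$, so an eigenvalue exceeds one for all $\alpha,\beta>0$. Ordinary TD is stable on the same problem.

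When $\mathcal Y\subseteq\mathcal X$, Assumption H holds for every $\gamma$. Thus the necessity in Theorem 1 depends on the subspaces varying independently. The next result measures how far one may move from this nested case. Define the mismatch angle $\theta\in[0,\pi/2]$ by
$$\sin\theta=\max_{y\in\mathcal Y,\ \|y\|=1}\mathrm{dist}(y,\mathcal X).$$

**Theorem 4.** *For $\sqrt3/2<\gamma<1$, define $\theta_\gamma\in(0,\pi/2)$ by*
$$\cot\theta_\gamma=3\tau_\gamma+2\tau_\gamma^3,\qquad \tau_\gamma=\frac{\sqrt{4\gamma^2-1}+\sqrt{12\gamma^2-9}}{4\sqrt{1-\gamma^2}}.$$
*For every chain, each pair with $\theta<\theta_\gamma$ satisfies Assumption H. For the flip chain and each $\theta$ in the nonempty interval $(\theta_\gamma,\arcsin\frac13]$, some pair of lines at angle $\theta$ diverges for all step sizes.*

The formula gives $\theta_{0.9}\approx6.4^\circ$ and $\theta_{0.99}\approx0.129^\circ$. As $\gamma\to1$, we have $\theta_\gamma\sim\sqrt{128/27}\,(1-\gamma)^{3/2}$.

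Two common modifications of TDC [17], [18] also have sharp thresholds.

**Proposition 5.** *(a) With a ridge penalty $\kappa\ge0$ on $w$, so that $M_{ff}=(1+\kappa)I$, Assumption D holds for every chain if and only if*
$$\gamma^2<1-\frac1{4(1+\kappa)^2}.$$
*(b) With $\lambda$-returns, $0\le\lambda<1$, so that $K=\gamma(1-\lambda)P(I-\gamma\lambda P)^{-1}$ in (5), Assumption D holds for every chain if and only if*
$$\sqrt{\frac{1-\gamma\lambda}{1-\gamma}}-\sqrt{\frac{1+\gamma\lambda}{1+\gamma}}<2.$$

## APPENDIX

## V. Proof of Theorem 1

A common zero of two quadratic forms produces a bad pair of subspaces, and the absence of one produces a Lyapunov function.

**Step 0: Two lemmas.**

**Lemma 1** (Finsler [14], Calabi [15]). *If two real quadratic forms on $\mathbb R^k$, $k\ge3$, vanish simultaneously only at the origin, then some real linear combination of them is positive definite.*

**Lemma 2.** *Let $1\le d<n$ and $1\le r<m$. If $\langle z_j,u_j\rangle=0$ for $j=f,s$, then some $(d,r)$-pair has $z\in\mathcal Z$ and $\Pi u=0$.*

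*Proof.* The space $u_f^\perp$ contains $z_f$ and has dimension at least $n-1$. Choose a $d$-dimensional subspace of it that contains $z_f$. Do the same in the slow block. ∎

**Step 1: Lower bound in (3).** Let $u+\mathrm iv$, with $u,v\in\mathcal Z$, be an eigenvector of $\Gamma M_{\mathcal Z}$ with eigenvalue $\zeta$. Take the Hermitian inner product of each block of the eigenvalue equation with the same block of the eigenvector. Adding the real parts with weights $\omega/\alpha$ and $1/\beta$ gives
$$Q_\omega(u)+Q_\omega(v)=\operatorname{Re}\zeta\,\big(V_\omega(u)+V_\omega(v)\big).$$
This holds for all $\omega>0$, so $\operatorname{Re}\zeta\ge\rho_*$. In particular, $\rho_*$ is finite.

**Step 2: Attainment.** Put $p_j(z)=\langle z_j,(\Gamma Mz-\rho_*z)_j\rangle$. On vectors $(x,0)$ and $(0,y)$, the ratio $Q_\omega/V_\omega$ does not depend on $\omega$, so it is at least $\rho_*$. Hence
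$$p_f(x,0)\ge0,\qquad p_s(0,y)\ge0,\qquad p_s(x,0)=p_f(0,y)=0. \tag{6}$$
Suppose that $p_f$ and $p_s$ have no common zero other than the origin. By Lemma 1, some $ap_f+a'p_s$ is positive definite, and (6) forces $a,a'>0$. With $\omega=a\alpha/(a'\beta)$, this form equals $a'\beta(Q_\omega-\rho_*V_\omega)$. Then $\min Q_\omega/V_\omega>\rho_*$, a contradiction.

So a common zero $z\ne0$ exists. Lemma 2 with $u=\Gamma Mz-\rho_*z$ gives a $(d,r)$-pair with $\Gamma M_{\mathcal Z}z=\rho_*z$, because $\Gamma$ commutes with $\Pi$. This proves (3).

**Step 3: The equivalences.** Assume statement 3. Step 1 applies in all dimensions and gives stability. Moreover $\langle x,M_{ff}x\rangle>0$ for $x\neq0$, and (2) gives $\langle y,\Sigma y\rangle>0$ for nonzero $y\in\mathcal Y$. This proves statement 4, which contains statements 1 and 2.

Now assume statement 1 or 2. Then $M_{\mathcal Z}$ is invertible for every $(d,r)$-pair. By Lemma 2 with $u=Mz$, the forms $q_f,q_s$ vanish together only at the origin. By Lemma 1, some $aq_f+a'q_s$ is positive definite. It remains to show that $a,a'>0$. Fix one $(d,r)$-pair.

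Under statement 1, we have $a\langle x,M_{ff}x\rangle>0$ on $\mathcal X\setminus\{0\}$ and, by (2), $a'\langle y,\Sigma y\rangle>0$ on $\mathcal Y\setminus\{0\}$. Both $\Pi_{\mathcal X}M_{ff}|_{\mathcal X}$ and $\Sigma$ have positive trace by Assumption H. Hence $a,a'>0$.

Under statement 2, take step sizes at which the pair is stable. Along each nonzero solution of $\dot z=-\Gamma M_{\mathcal Z}z$, the function $a\|x\|^2/\alpha+a'\|y\|^2/\beta$ has derivative $-2(aq_f+a'q_s)<0$ and tends to zero. It is therefore positive at the start. Starting at $(x,0)$ and at $(0,y)$ gives $a,a'>0$.

**Step 4: Divergence for all step sizes.** Let $\rho_*<0$. By Step 2 with $d=r=1$ and $\alpha=\beta=1$, there are unit vectors $x,y$ for which
$$\hat M=\begin{pmatrix}\langle x,M_{ff}x\rangle&\langle x,M_{fs}y\rangle\\ \langle y,M_{sf}x\rangle&\langle y,M_{ss}y\rangle\end{pmatrix}$$
has a negative eigenvalue. If $\det\hat M<0$, then $\mathrm{diag}(\alpha,\beta)\hat M$ has a negative eigenvalue for all $\alpha,\beta>0$.

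Otherwise the trace is negative, so some diagonal entry is negative. By symmetry, suppose it is the first. Replace $y$ by a unit vector orthogonal to $M_{sf}x$. Then $\hat M$ is triangular and the same conclusion holds.

If $1<d\le n-2$, add to $x$ a further $d-1$ directions orthogonal to $x$, $M_{ff}x$ and $M_{fs}y$. Enlarge the slow subspace in the same way. The span of $(x,0)$ and $(0,y)$ is invariant under $\Gamma M_{\mathcal Z}$, so the negative eigenvalue persists. ∎

## VI. Proof of Theorem 2

Let $\mathcal R=M_{\mathcal Z}^{-1}\Pi$. The constrained solution is $z_p=\mathcal RMz^*=-\mathcal Rb$. If $z=\mathcal Rv$, then
$$\mu\|z\|_\omega^2\le Q_\omega(z)=\omega\langle z_f,v_f\rangle+\langle z_s,v_s\rangle,\qquad\text{so}\qquad\|\mathcal Rv\|_\omega\le\|v\|_\omega/\mu. \tag{7}$$

**Part 1: Statistical error.**

*1. A common Lyapunov function.* Since $\alpha,\beta\le\eta$ and $\Pi$ does not increase $V_\omega$,
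$$V_\omega\big(\Pi(I-\Gamma M)z\big)\le V_\omega(z)-2Q_\omega(z)+\eta\|Mz\|_\omega^2\le(1-\mu\nu)V_\omega(z). \tag{8}$$
The error $e_t=z_t-z_p$ satisfies $e_{t+1}=\Pi[(I-\Gamma M)e_t+\Gamma\xi_t]$. By (7), (8) and Assumption N,
$$\sup_t\mathbb EV_\omega(e_t)\le\frac{\|b\|_\omega^2}{\mu^2\nu}+\frac{\omega\alpha\sigma_f^2+\beta\sigma_s^2}{\mu\nu}.$$

*2. Telescoping.* As in [1], [19], summing the recursion gives
$$\bar z_T-z_p=\frac1T\mathcal R\sum_{t<T}\xi_t+\frac1T\mathcal R\,\Gamma^{-1}(e_0-e_T). \tag{9}$$
We have $\|\Gamma^{-1}e\|_\omega^2\le V_\omega(e)/\nu$. Together with (7), this bounds the root mean square of each block of the last term by $C/T$.

*3. The noise gain.* Let $v$ be supported in block $j$, and let $z=\mathcal Rv$. Then $z\in\mathcal Z$ and $\Pi(Mz-v)=0$. Hence $q_{j'}(z)=0$ and $q_j(z)=\langle z_j,v_j\rangle\le\|z_j\|\|v\|$, which gives $\|z_i\|\le L_{ij}\|v\|$. Apply this to each block of $\sum_t\xi_t$, whose second moment is at most $T\sigma_j^2$. This yields the statistical terms in (4).

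**Part 2: Approximation error.** The map $E=I-\mathcal RM$ vanishes on $\mathcal Z$, so $z^*-z_p=E(I-\Pi)z^*$. The vector $e=Ev$ is the unique one satisfying
$$e-v\in\mathcal Z,\qquad \Pi Me=0.$$
If $v$ is supported in block $j$, these relations give $q_{j'}(e)=0$ and $q_j(e)=\langle v_j,(Me)_j\rangle\le\|v\|\|(Me)_j\|$. Hence $\|e_i\|\le B_{ij}\|v\|$. The blocks of $(I-\Pi)z^*$ have norms $\epsilon_f$ and $\epsilon_s$, and (4) follows from Minkowski's inequality.

**Part 3: Sharpness.** Let $z$ attain $B_{ij}$. Let $v$ be supported in block $j$, with $v_j$ the orthogonal projection of $z_j$ onto the line through $(Mz)_j$. Lemma 2, applied to $z-v$ and $Mz$, gives a $(d,r)$-pair with $Ev=z$ and $\Pi v=0$. Take $z^*=v$ and zero noise. Then
$$\epsilon_{j'}=0,\qquad \epsilon_j=q_j(z)/\|(Mz)_j\|,$$
and the error in block $i$ tends to $\|z_i\|=B_{ij}\epsilon_j$.

Next let $z$ attain $L_{ij}$. Let $v$ be supported in block $j$, with $v_j$ the projection of $(Mz)_j$ onto the line through $z_j$. Lemma 2, applied to $z$ and $Mz-v$, gives a $(d,r)$-pair with $\mathcal Rv=z$. Take $b=0$ and $\xi_t=\pm v$ with independent fair signs, so that $\sigma_j=q_j(z)/\|z_j\|$ and $\sigma_{j'}=0$. By (9), $\sqrt T$ times the left side of (4) tends to $\|z_i\|=L_{ij}\sigma_j$. ∎

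## VII. Proofs for TDC

Write $G=I-K$. For the matrix (5),
$$q_f=\|x\|^2+\langle x,Gy\rangle,\qquad q_s=\langle x,Ky\rangle+\langle y,Gy\rangle.$$

**Step 0: Reduction to intervals.** Completing the square in $x$ gives
$$4\omega\min_xQ_\omega(x,y)=4\omega\langle y,Gy\rangle-\|\omega Gy+Ky\|^2. \tag{10}$$
For $\omega>1$, put $k_\pm=1-(\sqrt\omega\pm1)^{-2}$. Then $(\omega-1)^2k_+k_-=\omega(\omega-4)$ and $(\omega-1)^2(k_++k_-)=2\omega(\omega-3)$. Expanding shows that (10) equals
$$-(\omega-1)^2\big\langle(K-k_-)y,\ (K-k_+)y\big\rangle. \tag{11}$$

Say that $[l,u]\subset(-\infty,1)$ *encloses* $K$ if $\langle(K-l)y,(K-u)y\rangle\le0$ for all $y$. Equivalently, $\|K-\frac{l+u}2I\|\le\frac{u-l}2$. Call $(1-u)^{-1/2}-(1-l)^{-1/2}$ the *width* of the interval. The intervals $[k_-,k_+]$ are exactly those of width 2.

**Lemma 3.** *(a) If an interval of width less than 2 encloses $K$, then Assumption D holds.*

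*(b) If $K$ has an eigenvalue $k\in(3/4,1)$ and $Q_\omega$ is positive semidefinite with $\omega>0$, then $\omega>1$ and $[k_-,k_+]$ encloses $K$.*

*(c) For $-2<l<u<1$, the width of $[cl,cu]$ is strictly increasing in $c\in(0,1]$.*

*Proof.* (a) The interval lies in the interior of some $[k_-,k_+]$. The triangle inequality makes the norm inequality for $[k_-,k_+]$ strict. So (11) is positive for $y\ne0$, and $Q_\omega$ is positive definite.

(b) Put $g=\omega(1-k)$. At the eigenvector, (10) gives $2\sqrt g\ge g+k$, that is, $(1-\sqrt g)^2\le1-k<1/4$. Hence $g>1/4$ and $\omega>1$. Now use (11).

(c) The width is $\int_l^u\frac c2(1-ck)^{-3/2}\,dk$. The derivative of the integrand in $c$ is $\frac12(1+ck/2)(1-ck)^{-5/2}>0$. ∎

**Part 1: Proof of Theorem 3.** The width of $[\gamma p,\gamma]$ increases from $0$ to $\infty$ with $\gamma$, by Lemma 3(c). So $\bar\gamma(p)$ is well defined. Also,
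$$(1\mp\sqrt3/2)^{-1/2}=\sqrt3\pm1. \tag{12}$$
For $\gamma<\sqrt3/2$, the interval $[-\gamma,\gamma]$ encloses $K$ and has width less than 2. Hence Assumption D holds.

Suppose that $\gamma\ge\sqrt3/2$ and $\rho_*\ge0$. Take weights $\omega$ approaching the supremum that defines $\rho_*$, divide $Q_\omega$ by $1+\omega$, and pass to a subsequential limit. This gives a positive semidefinite convex combination of $q_f$ and $q_s$. Each form alone takes negative values on pairs of constant functions, so both coefficients are positive.

Since $K\mathbf 1=\gamma\mathbf 1$, Lemma 3(b) gives an enclosing interval $[l,u]$ of width 2. It contains $\langle y,Ky\rangle$ for every unit $y$, so it contains $[\gamma p,\gamma]$. Thus $\gamma\le\bar\gamma(p)$.

Moreover $u\ge\sqrt3/2$, so (12) gives $l\ge-\sqrt3/2$. For $0<c<1$, the interval $[cl,cu]$ encloses $cK$ and has width less than 2, by Lemma 3(c). So Assumption D holds at every smaller discount factor.

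Set $\gamma_c=\sup\{\gamma:\rho_*\ge0\}$. We have shown that $\sqrt3/2\le\gamma_c\le\bar\gamma(p)$ and that Assumption D holds below $\gamma_c$. Above $\gamma_c$ we have $\rho_*<0$, and Theorem 1 supplies the divergent pair.

If $P$ is reversible, then $K$ is self-adjoint and $[\gamma p,\gamma]$ encloses it. Lemma 3(a) then gives $\gamma_c=\bar\gamma(p)$. ∎

**Part 2: Proof of Theorem 4.**

*1. A scalar problem.* For $0<\vartheta<\pi/2$, let
$$F(\vartheta)=\min_{u\in\mathbb R}\Big[(\cos\vartheta-u)^2+\Big(\sin\vartheta+\frac{u^2}{\sin\vartheta}\Big)^2\Big].$$
The bracket is strictly convex in $u$. Its minimizer is $u=\tau\sin\vartheta$, where $\cot\vartheta=3\tau+2\tau^3$. Using $1+\cot^2\vartheta=(1+\tau^2)(1+8\tau^2+4\tau^4)$, we obtain
$$F(\vartheta)=1-\frac3{4+(2\tau+1/\tau)^2}.$$
This is strictly increasing in $\tau\ge1/\sqrt2$, and it equals $\gamma^2$ at $\tau_\gamma>1/\sqrt2$. The angle $\vartheta$ decreases with $\tau$ and equals $\arcsin\frac13$ at $\tau=1/\sqrt2$. Therefore
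$$F>\gamma^2\ \text{ on }(0,\theta_\gamma),\qquad F<\gamma^2\ \text{ on }(\theta_\gamma,\arcsin\tfrac13]. \tag{13}$$

*2. Stability.* Write $\Pi^\perp=I-\Pi_{\mathcal X}$. Since $x(y)=-\Pi_{\mathcal X}Gy$, equation (2) gives
$$\langle y,\Sigma y\rangle=\|\Pi_{\mathcal X}Gy\|^2+\langle\Pi^\perp y,Gy\rangle. \tag{14}$$
Let $\theta<\theta_\gamma$, and suppose that (14) is nonpositive for a unit vector $y\in\mathcal Y$. Put $u=\|\Pi_{\mathcal X}Gy\|$ and $\sin\vartheta=\|\Pi^\perp y\|$, with $0\le\vartheta\le\theta$.

If $\vartheta=0$, then $u=0$ and $\langle y,Gy\rangle=0$, which contradicts $\|K\|<1$. So $\vartheta>0$. From $Ky=y-Gy$ we get
$$\|\Pi_{\mathcal X}Ky\|\ge|\cos\vartheta-u|,\qquad \|\Pi^\perp Ky\|\ge\frac{\langle\Pi^\perp y,Ky\rangle}{\sin\vartheta}\ge\sin\vartheta+\frac{u^2}{\sin\vartheta}.$$
Thus $\gamma^2\ge\|Ky\|^2\ge F(\vartheta)$, contradicting (13). So $\Sigma$ has a positive definite symmetric part, and Assumption H holds.

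*3. Divergence.* Let $\theta\in(\theta_\gamma,\arcsin\frac13]$, and let $u$ attain $F(\theta)$. In the plane, take $\mathcal X=\mathrm{span}\{(1,0)\}$ and $\mathcal Y=\mathrm{span}\{y\}$ with $y=(\cos\theta,\sin\theta)$. By (13), there is a vector $a=(\cos\theta-u,\ a_2)$ of norm $\gamma$ with $a_2>\sin\theta+u^2/\sin\theta$.

Some reflection maps $y$ to $a/\gamma$. The flip chain is a reflection of the plane $L^2(\pi)$, so we can choose orthonormal coordinates in which it is this one. Then $Ky=a$, and (14) equals $u^2+\sin\theta(\sin\theta-a_2)<0$. Hence $\det(\Gamma M_{\mathcal Z})<0$ for all step sizes. ∎

**Part 3: Proof of Proposition 5.** (a) Put $c=1+\kappa$ and $\omega=2c+1$. Completing the square now gives
$$4c\omega\min_xQ_\omega(x,y)=(4c^2-1)\|y\|^2-4c^2\|Ky\|^2,$$
which proves sufficiency.

Conversely, let $4c^2(1-\gamma^2)\le1$ and take the flip chain. On unit vectors, $\|Ky\|=\gamma$ and $\|Gy\|$ takes every value in $[1-\gamma,1+\gamma]$. This range contains $\gamma/(2c+1)$, because $1-\gamma\le1/(4c^2)\le1/(2c+2)$. Choose $y$ with this value of $\|Gy\|$. Let $\mathcal Y$ be its span, and let $\mathcal X$ be the line bisecting the angle between $Ky$ and $Gy$. Then
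$$2\langle Ky,\Pi_{\mathcal X}Gy\rangle=\langle Ky,Gy\rangle+\gamma\|Gy\|,\qquad 2\langle Ky,Gy\rangle=1-\gamma^2-\|Gy\|^2.$$
It follows that
$$\langle y,\Sigma y\rangle=\langle y,Gy\rangle-\frac1c\langle Ky,\Pi_{\mathcal X}Gy\rangle=\frac{4c^2(1-\gamma^2)-1}{4c(2c+1)}\le0.$$
By (2), Assumption D fails.

(b) Let $k(t)=\gamma(1-\lambda)t/(1-\gamma\lambda t)$. The stated expression is the width of $[k(-1),k(1)]$. For $y=(I-\gamma\lambda P)v$, the vector $(K-k(\pm1))y$ is a positive multiple of $(P\mp I)v$. Since $\|Pv\|\le\|v\|$, this interval encloses $K$. Lemma 3(a) gives sufficiency.

Conversely, suppose that the width is at least 2, so that $k(1)>3/4$. For the flip chain, $k(1)$ and $k(-1)$ are eigenvalues of $K$. If Assumption D held, Lemma 3(b) and the strict positivity of (11) would place both in $(k_-,k_+)$. The width would then be less than 2, a contradiction. ∎
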